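# OPTIMAL PORTFOLIOS IN CONTINUOUS TRADING: AN ELEMENTARY PROOF OF PLISKA'S OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Pliska showed that, for a concave, strictly increasing, state dependent utility, an attainable terminal wealth is optimal if some bounded selection of its marginal utility is orthogonal to all trading gains. He proved the converse when expected utility is finite and continuous on $L^1$. Both statements are proved here from first principles, for incomplete markets and nondifferentiable utilities. The multiplier is obtained as a limit of truncated trading gains, by means of one quadratic identity. No duality, separation, representation, compactness, or measurable selection theorem is used. An example shows that the accompanying existence theorem for complete markets is false as stated in Pliska's discussion paper, and a version with an integrability hypothesis is proved.

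## 1. Introduction

There are two customary ways to derive optimality conditions for a portfolio. The first is to differentiate expected utility in the direction of a trading gain. For a smooth utility this shows at once that marginal utility at the optimum is orthogonal to every gain. If the utility has kinks, however, marginal utility is an interval in each state. One must then choose a point of each interval, measurably, so that infinitely many orthogonality relations hold together.

The second way, convex duality, makes this choice abstractly. It is the way taken by Pliska (1984, 1986), whose main result consists of a sufficient condition and its converse, his Theorems (4) and (10). His proof rests on the Fenchel duality theorem of Rockafellar (1966), the identification of the dual of $L^1$ with $L^\infty$, and the calculus of normal integrands in Rockafellar (1976). The shortest alternative known to the present writer, recalled in Section 3, dispenses with the last of these. It still obtains the multiplier by quoting the Hahn-Banach theorem and the duality of $L^1$ and $L^\infty$.

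This paper shows that the first way can be carried through with none of these tools. One truncates each trading gain to the interval of marginal utilities. The truncation is the derivative of a piecewise quadratic function, and optimality says that the expectation of this function is bounded below over all gains. Along a minimizing sequence the truncations converge, and their limit is the multiplier. Beyond the elementary properties of concave functions of one variable, the proof uses only monotone and dominated convergence and the completeness of $L^2$.

The ingredients have a history. The piecewise quadratic function is an asymmetric form of the loss of Huber (1964), and the midpoint argument is the one in the Hilbert space projection theorem. The closest precedents in method are Rogers (1994), who constructs martingale measures by optimizing a smooth auxiliary utility, and the proof of Gordan's theorem by approximate minimizers in Borwein and Lewis (2000, Sec. 2.2). Truncated linear combinations solve the moment problems of Micchelli, Smith, Swetits, and Ward (1985). Bouchard, Touzi, and Zeghal (2004) apply quadratic smoothing to nonsmooth utility maximization within duality theory.

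Criteria for the existence of pricing densities obeying given bounds are also known. Rokhlin and Schachermayer (2006) prove them by separation, and Bion-Nadal and Di Nunno (2011) by successive linear extensions. What is offered here as new is the direct proof in Section 3, together with the example in Section 5.

Section 2 fixes the notation and Section 3 proves the optimality conditions. Sections 4 and 5 concern existence in complete markets and are not needed for the main result. All references to Pliska's statements are to the 1984 discussion paper.

## 2. Formulation and Preliminaries

Let $(\Omega,\mathcal F,Q)$ be a probability space with expectation $E$, and let $\mathcal C$ be any linear subspace of $L^1=L^1(Q)$. Put
$$\mathcal C^\perp=\{Y\in L^\infty: E[XY]=0\text{ for all }X\in\mathcal C\}.$$
In the trading model, $Q$ is the reference martingale measure and $\mathcal C$ consists of the terminal discounted gains of admissible strategies. The initial wealth and the density of the investor's probability with respect to $Q$ are absorbed into the utility $u$. No other feature of the model is needed, and $\mathcal C$ need not be closed.

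The following assumption is in force throughout. It is implied by Pliska's Assumption (2).

**(1) Assumption.** The function $u:\mathbb R\times\Omega\to\mathbb R$ is concave and strictly increasing in its first argument and measurable in its second.

The argument $\omega$ will be suppressed. Since $u$ is continuous in $x$, $u(X)$ is a random variable whenever $X$ is. For $X\in L^1$ put $U(X)=E[u(X)]$, with the usual convention that $U(X)=-\infty$ if the negative part of $u(X)$ is not integrable. Call $X_0\in\mathcal C$ *optimal* if

$$U(X)\le U(X_0),\qquad\text{all }X\in\mathcal C.\tag{2}$$

The concave conjugates are
$$u^*(y)=\inf_{x\in\mathbb R}\{xy-u(x)\},\qquad U^*(Y)=\inf_{X\in L^1}\{E[XY]-U(X)\},$$
and Pliska's condition on a pair $X_0\in\mathcal C$, $Y_0\in\mathcal C^\perp$ is

$$u^*(Y_0)=X_0Y_0-u(X_0)\quad\text{a.s.}\tag{3}$$

By the definition of $u^*$, this says that almost surely

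$$u(x)-xY_0\le u(X_0)-X_0Y_0,\qquad\text{all }x\in\mathbb R.\tag{4}$$

Let $a$ and $b$ be the right and left derivatives of $u$ at $X_0$. They are finite, they are measurable as limits of difference quotients, and
$$b\ge a\ge u(X_0+1)-u(X_0)>0.$$
The slopes of the supporting lines at $X_0$ form the interval $[a,b]$, so (3) and (4) are also equivalent to

$$a\le Y_0\le b\quad\text{a.s.}\tag{5}$$

## 3. Main Results

The sufficient condition is Pliska's Theorem (4). Its proof is the standard one-step integration.

**(6) Theorem.** *If $X_0\in\mathcal C$ and $Y_0\in\mathcal C^\perp$ satisfy (3), then*
$$U(X)\le U(X_0)=-U^*(Y_0)\le-U^*(Y),\qquad\text{all }X\in\mathcal C,\ Y\in\mathcal C^\perp.$$

*Proof.* Put $x=X$ in (4) and integrate. Since $E[X_0Y_0]=0$,
$$U(X)-E[XY_0]\le U(X_0),\qquad\text{all }X\in L^1,$$
with equality at $X_0$. Restricting to $X\in\mathcal C$ gives the first inequality, and taking the supremum over $L^1$ gives the equality. Taking $X=X_0$ in the definition of $U^*(Y)$ gives the last inequality. ∎

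*Remark.* By (5), $Y_0>0$ a.s. This contains Pliska's Corollary (9).

The substance lies in the converse, Pliska's Theorem (10). His further hypothesis that $U$ is continuous will not be used.

**(7) Theorem.** *Suppose $U$ is finite on $L^1$. If $X_0\in\mathcal C$ is optimal, then (3) holds for some $Y_0\in\mathcal C^\perp$.*

*Proof.* By (5), the task is to find an element of $\mathcal C^\perp$ between $a$ and $b$.

*Step 1: Differentiate.* For $X\in L^1$, let $Y_X$ equal $b$ where $X>0$ and $a$ elsewhere. By concavity, the integrable random variables
$$D_n=n\,[\,u(X_0)-u(X_0-X/n)\,]$$
decrease to $XY_X$. If $X\in\mathcal C$, then $E[D_n]\ge0$ by (2), so monotone convergence gives

$$E[XY_X]\ge0,\qquad\text{all }X\in\mathcal C.\tag{8}$$

Also, $E[bX]\le E[D_1]<\infty$ for every integrable $X\ge0$. It follows that $b\in L^\infty$. Otherwise every event $A_n=\{b>2^n\}$ would have positive probability, and $X=\sum_{n\ge1}2^{-n}1_{A_n}/Q(A_n)$ would have $E[X]=1$ and $E[bX]=\infty$.

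*Step 2: Truncate.* Write $\bar x=\min(b,\max(a,x))$ and $h(x)=x\bar x-\tfrac12\bar x^2$. Expanding both sides verifies the identity

$$h(x)-h(w)-(x-w)\bar w-\tfrac12(\bar x-\bar w)^2=(x-\bar x)(\bar x-\bar w).\tag{9}$$

The right side is nonnegative: both factors are $\ge0$ if $x>b$, both are $\le0$ if $x<a$, and the first vanishes otherwise. The functional $J(X)=E[h(X)]$ is finite on $L^1$ because $a$ and $b$ are bounded, and therefore

$$J(X)-J(W)\ge E[(X-W)\bar W]+\tfrac12E[(\bar X-\bar W)^2],\qquad X,W\in L^1.\tag{10}$$

*Step 3: Apply (10) three times.* First take $X\in\mathcal C$ and $W=Y_X$, so that $\bar W=W$. By (8),
$$J(X)\ge E[XY_X]-\tfrac12E[Y_X^2]\ge-\tfrac12E[b^2].$$
Hence one can choose $G_n\in\mathcal C$ with $J(G_n)\le\inf_{\mathcal C}J+n^{-2}$.

Second, take $W=(G_m+G_n)/2\in\mathcal C$, and add the inequalities (10) for $X=G_m$ and $X=G_n$. The linear terms cancel, leaving
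$$m^{-2}+n^{-2}\ge\tfrac12E[(\bar G_m-\bar W)^2+(\bar G_n-\bar W)^2]\ge\tfrac14E[(\bar G_m-\bar G_n)^2].$$
So $\bar G_n$ converges in $L^2$ to some $Y_0$, and $a\le Y_0\le b$ a.s.

Third, fix $X\in\mathcal C$ and apply (10) to $G_n$ and $W_n=G_n+X/n\in\mathcal C$. This gives
$$E[X\bar W_n]\ge n\,[J(W_n)-J(G_n)]\ge-1/n.$$
Since $|\bar W_n-\bar G_n|\le|X|/n$, the sequence $\bar W_n$ tends to $Y_0$ in probability. Since $|X\bar W_n|\le b|X|$, dominated convergence yields $E[XY_0]\ge0$. The same holds for $-X$, so $Y_0\in\mathcal C^\perp$. ∎

*Remark.* Step 1 is classical. It supplies a separate selection $Y_X$ for each gain $X$, and the difficulty is to find one selection that serves for all gains. The standard shortcut is to extend the zero functional on $\mathcal C$ to $L^1$ beneath the sublinear functional $X\mapsto E[XY_X]$, by the Hahn-Banach theorem, and then to represent the extension by an element of $L^\infty$. That is quicker to write, but only because the two quoted theorems perform the construction.

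Steps 2 and 3 replace both theorems, and the same lines suffice to prove both for $L^1$. Let $\ell$ be a linear functional on $\mathcal C$ with $|\ell(X)|\le E|X|$. Take $a=-1$ and $b=1$, and minimize $J-\ell$, which is at least $-\tfrac12$ on $\mathcal C$. The terms in $\ell$ cancel at the midpoint, and the last display becomes $E[X\bar W_n]\ge\ell(X)-1/n$. Hence $\ell(X)=E[XY_0]$ on $\mathcal C$ with $|Y_0|\le1$.

## 4. The Case of Complete Markets

In a complete market the space of gains is

$$\mathcal C=\{X\in L^1:E[X]=0\}.\tag{11}$$

Any $Y\in\mathcal C^\perp$ is then orthogonal to $Y-E[Y]$ and so has variance zero. The multiplier in (3) is therefore a positive constant, which is Pliska's Proposition (12).

Pliska's Theorem (13) asserts that under (11) an optimal wealth exists if, almost surely, $u$ is continuously differentiable, $u'(\infty)=0$, $u'(-\infty)=\infty$, and $u'(0)$ lies between two positive constants. Its proof takes expectations of solutions $X(k)$ of $u'(X(k))=k$. The hypotheses do not make these integrable, and Section 5 shows that the assertion can fail.

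If integrability is assumed instead, the familiar budget equation argument applies (compare Karatzas, Lehoczky, and Shreve (1987) and Cox and Huang (1989)). Neither the bounds on $u'(0)$ nor strict concavity is needed.

**(12) Theorem.** *Suppose that (11) holds, that $u$ is almost surely continuously differentiable in $x$, and that for each $k>0$ there is $X(k)\in L^1$ with $u'(X(k))=k$ a.s. Then an optimal wealth exists.*

*Proof.* Since $u'$ is nonincreasing, $j<k$ implies $X(j)>X(k)$ a.s. Since $u'$ is continuous, positive, and finite, $X(1/n)\uparrow\infty$ and $X(n)\downarrow-\infty$. By monotone convergence the decreasing function $k\mapsto E[X(k)]$ takes both signs, so
$$\hat k=\sup\{k>0:E[X(k)]\ge0\}$$
is positive and finite.

Let $L$ and $R$ be the limits of $X(k)$ along sequences strictly decreasing and strictly increasing to $\hat k$, respectively. Each sequence of random variables is monotone and lies between its first term and $X(\hat k)$. Hence $L$ and $R$ are integrable, $E[L]\le0\le E[R]$, and $u'(L)=u'(R)=\hat k$.

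Some convex combination $X_0$ of $L$ and $R$ has mean zero, and $u'(X_0)=\hat k$ because $u'$ is monotone. Theorem (6) applies with $Y_0=\hat k$. ∎

## 5. Example: Exponential Utility with Random Risk Tolerance

Let $B$ be a Brownian motion on $[0,T]$ with its augmented filtration. Take a bond with constant price and a stock with price $\exp(B_t-t/2)$. The investor's probability is then $Q$ itself, and the market is complete. Put $A=\exp(B_T^2/(2T))$, so that $1\le A<\infty$ and $E[A]=\infty$, and define
$$u(x)=A\,\bigl(1-e^{-(x+1)/A}\bigr).$$

**(13) Proposition.** *This utility satisfies all the hypotheses of Pliska's existence theorem, but no optimal wealth exists.*

*Proof.* The function $u$ is smooth, concave, and strictly increasing in $x$, and measurable in $\omega$. In particular $-u$ is a proper normal integrand. Also $0\le u(0)\le1$, so $U(0)$ is finite. The derivative $u'(x)=e^{-(x+1)/A}$ has the required limits, and $e^{-1}\le u'(0)\le1$.

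One has $u(x)\le x+1$, with equality only at $x=-1$. A random variable with mean zero is not almost surely $-1$, so $U(X)<1$ for every $X\in\mathcal C$.

For $n\ge2$, put $m_n=E[A1_{\{A\le n\}}]$ and $X_n=A1_{\{A\le n\}}/m_n-1$. Then $X_n\in\mathcal C$ and $m_n\to\infty$, so
$$U(X_n)=m_n\bigl(1-e^{-1/m_n}\bigr)\to1.$$
The supremum of $U$ over $\mathcal C$ is thus $1$, and it is not attained. ∎

## 6. Concluding Remarks

The proof of Theorem (7) also describes a multiplier. Given the optimal wealth, one minimizes the piecewise quadratic criterion $J$ over trading gains and truncates. The estimate in Step 3 shows that a gain within $n^{-2}$ of the infimum has its truncation within $2/n$ of $Y_0$ in $L^2$. The gains themselves need not converge, which is why no closedness property of stochastic integrals enters.

Finiteness of $U$ on all of $L^1$ remains a hypothesis of the necessary condition, as it is in Pliska's theorem. Step 1 shows its role: it justifies the differentiation and forces marginal utility at the optimum to be bounded.

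## REFERENCES

J. Bion-Nadal and G. Di Nunno, Extension Theorems for Linear Operators on $L_\infty$ and Application to Price Systems, arXiv:1102.5501, 2011.

J. M. Borwein and A. S. Lewis, *Convex Analysis and Nonlinear Optimization*, New York: Springer-Verlag, 2000.

B. Bouchard, N. Touzi, and A. Zeghal, Dual Formulation of the Utility Maximization Problem: The Case of Nonsmooth Utility, *Ann. Appl. Probab.* 14 (2004), 678-717.

J. C. Cox and C.-F. Huang, Optimal Consumption and Portfolio Policies when Asset Prices Follow a Diffusion Process, *J. Econ. Theory* 49 (1989), 33-83.

P. J. Huber, Robust Estimation of a Location Parameter, *Ann. Math. Statist.* 35 (1964), 73-101.

I. Karatzas, J. P. Lehoczky, and S. E. Shreve, Optimal Portfolio and Consumption Decisions for a "Small Investor" on a Finite Horizon, *SIAM J. Control Optim.* 25 (1987), 1557-1586.

C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, Constrained $L_p$ Approximation, *Constr. Approx.* 1 (1985), 93-102.

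S. R. Pliska, A Stochastic Calculus Model of Continuous Trading: Optimal Portfolios, Discussion Paper No. 608, March 1984. Journal version: *Math. Oper. Res.* 11 (1986), 371-382.

R. T. Rockafellar, Extension of Fenchel's Duality Theorem for Convex Functions, *Duke Math. J.* 33 (1966), 81-89.

R. T. Rockafellar, Integral Functionals, Normal Integrands, and Measurable Selections, in *Nonlinear Operators and the Calculus of Variations*, edited by J. P. Gossez et al., Berlin: Springer-Verlag, 1976.

L. C. G. Rogers, Equivalent Martingale Measures and No-Arbitrage, *Stochastics Stochastics Rep.* 51 (1994), 41-49.

D. Rokhlin and W. Schachermayer, A Note on Lower Bounds of Martingale Measure Densities, *Illinois J. Math.* 50 (2006), 815-824.
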